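\documentclass[11pt]{article}
\usepackage[hmargin=1in, vmargin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ep}{\mathbb E_\pi}
\newcommand{\Ltwo}{\mathbb L_2}
\newcommand{\dd}{\mathrm d}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\Khi}{K_{\mathrm{hi}}}
\newcommand{\beff}{b_{\mathrm{eff}}}
\newcommand{\Cres}{C_{\mathrm{res}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of the Universal Local Error Bound\\ for the First-Order EDM Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{BD} bounded the acceleration of the probability flow in $\Ltwo$, uniformly over all data
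laws, and deduced that one step of the EDM predictor has a quadratic error. We prove their theorem
by one application of the quotient rule, followed by the Cauchy--Schwarz and Jensen inequalities.
The proof needs no auxiliary lemma, and it does not use the score, the heat equation, or the
Jacobian of the denoiser. It also divides the leading constant by four. With an additional
integration by parts, it recovers the order $d^{5/4}$ found by \citet{GJ}, with an explicit
constant. We derive the local and global Wasserstein bounds as well, the latter without a mesh
condition at low noise.
\end{abstract}

\section{Introduction}

The first-order EDM predictor \citep{EDM}, a form of the DDIM update \citep{DDIM}, replaces a
trajectory of the probability flow by its tangent line. The error of a step is therefore governed by
the acceleration of that trajectory. Between well-separated modes of the data, this acceleration can
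be arbitrarily large.

\citet{BB} control the resulting error when the data have bounded support. The main theorem of
\citet{BD} shows that, in mean square, no assumption is needed. Its proof writes the acceleration
through three orders of derivatives of the log-density and converts each of them into posterior
moments. \citet{GJ} later determined the sharp dependence on the dimension, using the Jacobian of
the velocity and a Frobenius-norm estimate for the posterior covariance. Both arguments split the
acceleration into a time derivative and a spatial derivative.

We keep the two derivatives together. Each possible clean point explains the current state by some
value of the noise. Along the flow, this value relaxes toward its own posterior mean, so its motion
averages to zero. Only the change in the posterior weights remains, and it gives a single
covariance.

The paper contains three results.
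\begin{enumerate}
\item \textbf{Universal acceleration bound.} We prove the theorem of Brosse and Dalalyan for every
Borel data law and every power-law clock, with a smaller constant (Theorem~\ref{thm:main}). This
proof is our main contribution. It occupies Appendix~\ref{app:main} and depends on no other result
of the paper.

\item \textbf{Dimension dependence.} Estimating one term more carefully replaces $d^{3/2}$ by
$d^{5/4}$ (Proposition~\ref{prop:dim}). The exponent is due to Gao and Jiao. Our argument needs the
posterior variance in only one direction.

\item \textbf{Local and global error.} We bound the bias of each step by an integral over that step
(Corollary~\ref{cor:local}). Adding these integrals gives the discretization term of the global
Wasserstein bound, with no Riemann-sum comparison (Theorem~\ref{thm:global}).
\end{enumerate}

The treatment of error propagation and learning error is that of \citet{BD}.
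Appendix~\ref{app:compare} compares the proofs and records the origin of each ingredient.

\section{Setting and Posterior Averages}
\label{sec:setting}

Let $q$ be any Borel probability measure on $\R^d$. Take independent $X_0\sim q$ and
$Z\sim\mathcal N(0,\mathbf I_d)$, and let $\mu_\sigma$ be the law of $X_\sigma=X_0+\sigma Z$. We
write $\|Y\|_{\Ltwo}=(\E\|Y\|^2)^{1/2}$. For $\sigma>0$ and $x,y\in\R^d$, set
\begin{equation}\label{eq:posterior}
  z=\frac{x-y}{\sigma},\qquad g=e^{-\|z\|^2/2},\qquad
  \Ep[f]=\frac{\int fg\,q(\dd y)}{\int g\,q(\dd y)},\qquad v=v_\sigma(x)=\Ep[z].
\end{equation}
The field $v$ is the probability-flow velocity, and $D_\sigma(x)=x-\sigma v_\sigma(x)$ is the
posterior-mean denoiser. By Bayes' formula, $\Ep[f(z)]=\E[f(Z)\mid X_\sigma=x]$. Hence, for
measurable $f\ge0$,
\begin{equation}\label{eq:tower}
  \int\Ep[f(z)]\,\mu_\sigma(\dd x)=\E[f(Z)].
\end{equation}
If $P$ is a polynomial, a derivative of order $k$ of $P(z)g$ in $(\sigma,x)$ has the form
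$\sigma^{-k}\widetilde P(z)g$ for another polynomial $\widetilde P$, and $\widetilde P(z)g$ is
bounded. We may therefore differentiate $\int P(z)g\,q(\dd y)$ under the integral sign, whatever the
tails of $q$. In particular, $v$ is smooth.

\paragraph{Flow and predictor.}
The next fact is standard and is not needed for the acceleration bound. Appendix~\ref{app:flow}
gives a short proof.

\begin{lemma}[Exact flow]\label{lem:flow}
The equation $\dd x/\dd\sigma=v_\sigma(x)$ generates diffeomorphisms $\Psi_{\sigma,\sigma'}$ of
$\R^d$, from level $\sigma'$ to level $\sigma$, for all $\sigma,\sigma'>0$. They satisfy
$(\Psi_{\sigma,\sigma'})_\#\mu_{\sigma'}=\mu_\sigma$.
\end{lemma}

Given a schedule $\sigma_0>\dots>\sigma_K>0$, put $\mu_j=\mu_{\sigma_j}$,
$I_j=[\sigma_{j+1},\sigma_j]$ and $a_j=1-\sigma_{j+1}/\sigma_j$. The oracle predictor and its local
bias are
\begin{gather*}
  \Phi_j(x)=(1-a_j)x+a_jD_{\sigma_j}(x)=x-(\sigma_j-\sigma_{j+1})v_{\sigma_j}(x),\\
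  \delta_j=\|\Psi_{\sigma_{j+1},\sigma_j}-\Phi_j\|_{\Ltwo(\mu_j)}.
\end{gather*}

\section{Universal Acceleration and Local Error}
\label{sec:local}

This section states the acceleration bound and its consequence for $\delta_j$. The proofs are in
Appendix~\ref{app:local}. In the clock $\eta=\sigma^\rho$, the velocity and the acceleration are
\[
  w_\eta=\rho^{-1}\sigma^{1-\rho}v_\sigma,\qquad
  \mathcal A_\rho(\sigma,x)=\partial_\eta w_\eta(x)+\nabla_xw_\eta(x)\,w_\eta(x).
\]

\begin{theorem}[Universal acceleration bound]\label{thm:main}
Let $q$ be a Borel probability measure on $\R^d$. For all $\rho>0$ and $\sigma>0$,
\begin{equation}\label{eq:main}
  \|\mathcal A_\rho(\sigma,X_\sigma)\|_{\Ltwo}
  \le\rho^{-2}\sqrt d\,\bigl[|1-\rho|+(d+3)\bigr]\,\sigma^{1-2\rho}.
\end{equation}
Moreover, $\sigma^2\|\mathcal A_1(\sigma,x)\|^2\le\Ep\|z\|^6$ at every $x\in\R^d$.
\end{theorem}

Theorem~2 of \citet{BD} is \eqref{eq:main} with $4(d+3)$ in place of $(d+3)$.

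The idea is to differentiate $v=\Ep[z]$ along the flow, with respect to $\log\sigma$. The derivative
of $z$ is $v-z$, which has posterior mean zero. The derivative of $\log g$ is then $z^\top(z-v)$,
and the quotient rule gives
\begin{equation}\label{eq:idea}
  \sigma\mathcal A_1=\Ep\bigl[(z-v)\,z^\top(z-v)\bigr].
\end{equation}
Multiplying out leaves four terms, each of norm at most $(\Ep\|z\|^6)^{1/2}$ by Jensen's inequality.
Together with \eqref{eq:tower}, this already yields the original constant. Using Cauchy--Schwarz
instead of expanding removes the factor four.

\paragraph{Dimension dependence.}
In high dimension, the same identity gives a better estimate.

\begin{proposition}\label{prop:dim}
For every Borel probability measure $q$ on $\R^d$ and every $\sigma>0$,
\[
  \sigma\|\mathcal A_1(\sigma,X_\sigma)\|_{\Ltwo}\le3(d+3)^{5/4}.
\]
\end{proposition}

\citet[Theorem~6.4]{GJ} established the order $d^{5/4}$ and showed that it cannot be improved. From
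now on, let
\[
  M_d=\min\bigl\{\sqrt d\,(d+3),\ 3(d+3)^{5/4}\bigr\}.
\]
At the CIFAR--10 dimension $d=3072$, we have $M_d\approx6.9\times10^4$, against $6.8\times10^5$ for
the original constant. A reader interested only in the results of \citet{BD} may take
$M_d=\sqrt d\,(d+3)$ and skip Proposition~\ref{prop:dim}.

\paragraph{Local bias.}
Taylor's formula turns these bounds into a one-step estimate.

\begin{corollary}[Local bias]\label{cor:local}
For every Borel probability measure $q$, every schedule, every $j<K$ and every $\rho\in(0,1]$,
\begin{equation}\label{eq:local}
  \delta_j\le M_d\Bigl[\sigma_j-\sigma_{j+1}-\sigma_{j+1}\log\frac{\sigma_j}{\sigma_{j+1}}\Bigr]
  \le M_d\,\frac{\sigma_j^\rho-\sigma_{j+1}^\rho}{2\rho}\int_{I_j}s^{-\rho}\,\dd s .
\end{equation}
\end{corollary}

The first inequality implies Lemma~3 of \citet{BD}. The second shows that the bias is quadratic in
the step, and it is the form that we sum in the next section.

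\section{Global Error Bound}
\label{sec:global}

Suppose now that $q$ is centered and that $\tau^2=\E\|X_0\|^2/d$ is finite and positive. Fix
$\rho\in(0,1]$ and a schedule with constant clock step $h=\sigma_j^\rho-\sigma_{j+1}^\rho$. Let
$\widehat\Phi_j$ be the predictor obtained by substituting a learned denoiser $\widehat D_{\sigma_j}$
for $D_{\sigma_j}$. Starting from $\widehat\mu_0=\mathcal N(0,\sigma_0^2\mathbf I_d)$, define
\[
  \widehat\mu_{j+1}=(\widehat\Phi_j)_\#\widehat\mu_j,\qquad e_j=W_2(\widehat\mu_j,\mu_j),\qquad
  \gamma_j=\frac{W_2\bigl((\widehat\Phi_j)_\#\widehat\mu_j,(\widehat\Phi_j)_\#\mu_j\bigr)}{e_j},
\]
where $\gamma_j=1$ if $e_j=0$. Given a threshold $\sigma_\hi>0$, let $\Khi$ be the last index $j$
with $\sigma_j\ge\sigma_\hi$, or zero if there is none. We use the three assumptions of \citet{BD},
with the second written in terms of the denoiser.

\begin{assumption}\label{ass}
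There are $\Cres\ge0$ and $b_\hi\in(0,1)$ such that, for all $j<K$:
\begin{enumerate}
\item[(a)] $\widehat\Phi_j$ is locally Lipschitz and grows at most linearly;
\item[(b)] $\|\widehat D_{\sigma_j}-D_{\sigma_j}\|_{\Ltwo(\mu_j)}\le\sqrt d\,\Cres\,\beta_j$, where
$\beta_j=\sigma_j\tau/(\sigma_j^2+\tau^2)^{1/2}$;
\item[(c)] $\gamma_je_j\le(1-b_\hi a_j)e_j$ if $j<\Khi$.
\end{enumerate}
\end{assumption}

The bound involves the low-noise log-amplification, the high-noise damping and a scale function:
\[
  \Lambda_K=\sum_{j=\Khi}^{K-1}\log\max\{1,\gamma_j\},\quad
  \Pi_j=\prod_{i=j}^{\Khi-1}(1-b_\hi a_i),\quad
  \Xi_\rho(b;s_1,s_0)=\int_{s_1}^{s_0}\Bigl(\frac{s_1}{s}\Bigr)^b\frac{\dd s}{s^\rho},
\]
with $\Pi_j=1$ for $j\ge\Khi$.

\begin{theorem}[Global bound]\label{thm:global}
Let Assumption~\ref{ass} hold, and let $h\le\theta\sigma_\hi^\rho$ with $\theta\in(0,1)$. Put
\[
  \ell=\frac1\rho\log\frac1{1-\theta},\qquad \beff=b_\hi\frac{1-e^{-\ell}}{\ell},\qquad
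  C_\star=\frac{e^\ell}{2\rho}.
\]
Then
\[
  W_2(\widehat\mu_K,q)\le e^{\Lambda_K}\bigl[\Pi_0e_0+\mathrm{Disc}_K+\mathrm{Learn}_K\bigr]
  +\sigma_K\sqrt d,
\]
where
\begin{align*}
  \mathrm{Disc}_K&=C_\star M_d\,h\,\bigl[\Xi_\rho(0;\sigma_K,\sigma_{\Khi})
    +\Xi_\rho(\beff;\sigma_{\Khi},\sigma_0)\bigr],\\
  \mathrm{Learn}_K&=\sqrt d\,\Cres\,\tau\Bigl[\frac{1-\Pi_0}{b_\hi}
    +\log\Bigl(1+\frac{2\sigma_{\Khi}}{\tau}\Bigr)\Bigr].
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:global}. Taking for $\theta$ the high-noise mesh parameter of
\citet{BD} recovers their Theorem~11. The margin $\beff$ is the same as theirs, and it tends to
$b_\hi$ as $\theta\to0$. The constants $M_d$ and $C_\star$ are smaller. Their second mesh condition,
which requires $h<\sigma_K^\rho$, is not needed.

\section{Discussion and Limitations}

Two facts account for the universal bound. Along the flow, the noise $z$ and its likelihood $g$
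evolve by equations in which the data law enters only through $v$. After averaging over the
observation, $z$ is standard Gaussian.

We prove upper bounds only. The optimality of the noise exponent is shown in \citet{BD}, and that of
the dimension exponent in \citet{GJ}. As in the original analysis, $\Lambda_K$ depends on the laws
produced by the sampler, and we give no a priori bound on it.

\appendix

\section{The Exact Flow}
\label{app:flow}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Choose $R$ with $q(B(0,R))\ge1/2$. By Jensen's inequality,
\[
  e^{\|v\|^2/2}\le\Ep[1/g]=\Bigl(\int g\,\dd q\Bigr)^{-1}\le2e^{(\|x\|+R)^2/(2\sigma^2)} .
\]
Thus the smooth field $v$ grows at most linearly in $x$, locally uniformly in $\sigma$. Such a field
generates a global flow of diffeomorphisms, whose Jacobian determinant
$J=\det\nabla\Psi_{\sigma,\sigma'}(x)$ obeys Liouville's formula $\dd J/\dd\sigma=(\nabla\cdot v)J$
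along trajectories \citep[Chapters~II--V]{H}.

The kernel $\phi=(2\pi\sigma^2)^{-d/2}g$ satisfies
$\sigma\partial_\sigma\phi=(\|z\|^2-d)\phi=-\sigma\nabla_x\cdot(z\phi)$. Integrating against $q$
shows that the density $p_\sigma$ of $\mu_\sigma$ solves
$\partial_\sigma p_\sigma+\nabla\cdot(p_\sigma v_\sigma)=0$. Hence
$p_\sigma(\Psi_{\sigma,\sigma'}(x))J$ has zero derivative in $\sigma$, and equals $p_{\sigma'}(x)$.
The change-of-variables formula gives the pushforward identity.
\end{proof}

\section{Universal Acceleration and Local Error}
\label{app:local}

\subsection{Proof of the Acceleration Bound}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Differentiate.} For a function $f$ of $(\sigma,x,y)$, write
$\dot f=\sigma(\partial_\sigma f+(\nabla_xf)\,v)$. The coefficients of this first-order operator do
not depend on $y$, so it passes under the integrals that define $v$. Let $u=z-v$, so that
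$\Ep[u]=0$. From \eqref{eq:posterior},
\[
  \dot z=-u,\qquad \dot g=(z^\top u)\,g .
\]
The quotient rule, applied to $v=\int zg\,\dd q\big/\int g\,\dd q$, gives
\begin{equation}\label{eq:vdot}
  \dot v=\Ep[\dot z]+\Ep[z\,(z^\top u)]-v\,\Ep[z^\top u]=\Ep[u\,(z^\top u)].
\end{equation}

\emph{Bound.} Put $m_k=\Ep\|z\|^k$. The posterior variances of $z$ and of $\|z\|^2$ are
$s^2=\Ep\|u\|^2=m_2-\|v\|^2$ and $t^2=m_4-m_2^2$. Since $z^\top u=\|z\|^2-v^\top u-\|v\|^2$ and $u$
is centered,
\begin{equation}\label{eq:split}
  \dot v=\Ep\bigl[u\,(\|z\|^2-m_2)\bigr]-\Ep\bigl[u\,(v^\top u)\bigr].
\end{equation}
Apply Cauchy--Schwarz to each term and then in $\R^2$. With $s^2\le m_2$ and Jensen's inequality
$m_k\le m_6^{k/6}$ for $k=2,4$, we obtain
\begin{equation}\label{eq:pointwise}
  \|\dot v\|^2\le\bigl(st+\|v\|s^2\bigr)^2\le\bigl(s^2+\|v\|^2\bigr)\bigl(t^2+s^4\bigr)
  \le m_2m_4\le m_6 .
\end{equation}

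\emph{Average.} At $x=X_\sigma$, identity \eqref{eq:tower} gives $\E\|v\|^2\le\E\|Z\|^2=d$ and
\[
  \E\|\dot v\|^2\le\E\|Z\|^6=d(d+2)(d+4)\le d(d+3)^2 .
\]
Finally, $\partial_\eta f+(\nabla_xf)\,w_\eta=\rho^{-1}\sigma^{-\rho}\dot f$. Taking
$f=\rho^{-1}\sigma^{1-\rho}v$ yields
\[
  \mathcal A_\rho=\rho^{-2}\sigma^{1-2\rho}\bigl[(1-\rho)v+\dot v\bigr].
\]
The triangle inequality proves \eqref{eq:main}. For $\rho=1$ we have $\sigma\mathcal A_1=\dot v$, so
the pointwise claim is \eqref{eq:pointwise}.
\end{proof}

\subsection{Proof of the Dimension Bound}

Let $r^2=\Ep[(v^\top u)^2]$. The previous proof allows $r^2$ to be as large as $\|v\|^2s^2$, which
can be of order $d^2$. We show that its mean is only $O(d^{3/2})$.

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
We keep the notation above and evaluate posterior quantities at $x=X_\sigma$. By \eqref{eq:split} and
Cauchy--Schwarz, $\|\dot v\|\le st+sr$. Put $n=d+3\ge4$ and $\xi=\|Z\|^2-d$. The chi-square moments
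are $\E\xi^2=2d$, $\E\xi^4=12d(d+4)$ and $\E\|Z\|^{2k}=d(d+2)\cdots(d+2k-2)$. Since
$t^2\le\Ep[(\|z\|^2-d)^2]$, Jensen's inequality and \eqref{eq:tower} give
\begin{equation}\label{eq:moments}
  \E(m_2-d)^2\le2n,\qquad \E t^4\le12n^2,\qquad \E m_2^k\le n^k\quad(k=1,\dots,4).
\end{equation}
In particular, $\E[s^2t^2]\le(\E m_2^2\;\E t^4)^{1/2}\le\sqrt{12}\,n^2\le2n^{5/2}$.

To treat $r$, let $f=\|v\|^2/2$. The quotient rule gives
$\sigma\nabla_xv=\mathbf I_d-\Ep[uu^\top]$, and hence $\sigma v^\top\nabla f=\|v\|^2-r^2$. Recall the
Gaussian integration by parts formula $\E[\nabla\cdot F(Z)]=\E[Z^\top F(Z)]$, valid for a $C^1$ field
$F$ when $F(Z)$ and both integrands are integrable. We apply it conditionally on $X_0$ to
$F(\zeta)=\zeta f(X_0+\sigma\zeta)$. Integrability follows from \eqref{eq:moments} and Fubini's
theorem, because $f\le m_2$ and $\sigma\|\nabla f\|\le m_2^{1/2}(1+m_2)$. The result is
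$\E[\sigma Z^\top\nabla f]=\E[\xi f]$. Conditioning on $X_\sigma$ replaces $Z$ by $v$ on the left, so
\begin{equation}\label{eq:stein}
  \E r^2=\E\|v\|^2-\tfrac12\E\bigl[\xi\|v\|^2\bigr]\le n+\tfrac12\sqrt{2n}\,n .
\end{equation}
Now use $s^2\le d+(m_2-d)$ and $r^2\le\|v\|^2s^2\le m_2^2/4$. By \eqref{eq:moments} and
\eqref{eq:stein},
\[
  \E[s^2r^2]\le d\,\E r^2+\tfrac14\E\bigl[|m_2-d|\,m_2^2\bigr]
  \le n^2+\tfrac34\sqrt2\,n^{5/2}\le2n^{5/2}.
\]
Therefore $\|\dot v\|_{\Ltwo}\le2\sqrt2\,n^{5/4}\le3n^{5/4}$.
\end{proof}

\subsection{Proof of the One-Step Bound}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Let $Y_s=\Psi_{s,\sigma_j}(X_{\sigma_j})$, which has law $\mu_s$ by Lemma~\ref{lem:flow}. Taylor's
formula at $\sigma_j$ reads
\[
  Y_{\sigma_{j+1}}-\Phi_j(Y_{\sigma_j})=\int_{I_j}(s-\sigma_{j+1})\,\mathcal A_1(s,Y_s)\,\dd s .
\]
Since $\|\mathcal A_1(s,Y_s)\|_{\Ltwo}\le M_d/s$, Minkowski's inequality gives
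$\delta_j\le M_d\int_{I_j}(s-\sigma_{j+1})s^{-1}\dd s$. This is the first bound in \eqref{eq:local}.
The second follows from $\max\{s,t\}\ge s^\rho t^{1-\rho}$:
\[
  \int_{I_j}\frac{s-\sigma_{j+1}}{s}\,\dd s
  =\frac12\iint_{I_j\times I_j}\frac{\dd s\,\dd t}{\max\{s,t\}}
  \le\frac12\int_{I_j}t^{\rho-1}\,\dd t\int_{I_j}s^{-\rho}\,\dd s . \qedhere
\]
\end{proof}

\section{Proof of the Global Bound}
\label{app:global}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
By Assumption~\ref{ass}(a), all the laws involved have finite second moment. Insert
$(\widehat\Phi_j)_\#\mu_j$ between $\widehat\mu_{j+1}$ and $\mu_{j+1}$. Lemma~\ref{lem:flow} and
part~(b) give
\[
  e_{j+1}\le\gamma_je_j+\|\widehat\Phi_j-\Psi_{\sigma_{j+1},\sigma_j}\|_{\Ltwo(\mu_j)}
  \le\gamma_je_j+\delta_j+\sqrt d\,\Cres\,a_j\beta_j .
\]
Iterate this inequality, using part~(c) for $j<\Khi$ and bounding every product of later factors by
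$e^{\Lambda_K}$:
\begin{equation}\label{eq:unrolled}
  e_K\le e^{\Lambda_K}\Bigl[\Pi_0e_0+\sum_{j<K}\Pi_{j+1}\delta_j
  +\sqrt d\,\Cres\sum_{j<K}\Pi_{j+1}a_j\beta_j\Bigr].
\end{equation}

\emph{Discretization.} For $j<\Khi$, we have
$(\sigma_{j+1}/\sigma_j)^\rho=1-h/\sigma_j^\rho\ge1-\theta$. Thus
$\lambda_j=\log(\sigma_j/\sigma_{j+1})$ is at most $\ell$, and concavity gives
$b_\hi a_j=b_\hi(1-e^{-\lambda_j})\ge\beff\lambda_j$. Hence $1-b_\hi a_j\le e^{-\beff\lambda_j}$.
Multiplying these bounds and using $\beff<1$, we find
\[
  \Pi_{j+1}\le(\sigma_{\Khi}/\sigma_{j+1})^{\beff}\le e^\ell(\sigma_{\Khi}/s)^{\beff},
  \qquad s\in I_j,\quad j<\Khi .
\]
By Corollary~\ref{cor:local}, $\Pi_{j+1}\delta_j\le\frac{M_dh}{2\rho}\int_{I_j}\Pi_{j+1}s^{-\rho}\dd s$
for every $j$. Insert the last display for $j<\Khi$ and $\Pi_{j+1}=1$ otherwise. Adding the
integrals bounds the first sum in \eqref{eq:unrolled} by $\mathrm{Disc}_K$.

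\emph{Learning.} For $j<\Khi$, use $\beta_j\le\tau$ and $b_\hi a_j\Pi_{j+1}=\Pi_{j+1}-\Pi_j$. These
indices contribute at most $\tau(1-\Pi_0)/b_\hi$ to the second sum. For the others,
$a_j\beta_j\le\int_{I_j}\tau(s^2+\tau^2)^{-1/2}\dd s$, so they contribute at most
$\tau\operatorname{arsinh}(\sigma_{\Khi}/\tau)\le\tau\log(1+2\sigma_{\Khi}/\tau)$. This gives
$\mathrm{Learn}_K$.

It remains to add $W_2(\mu_K,q)\le\|X_{\sigma_K}-X_0\|_{\Ltwo}=\sigma_K\sqrt d$.
\end{proof}

\paragraph{Relation to prior work: the recursion.}
The one-step decomposition comes from \citet{BB}. Its form with $\gamma_j$, the bound on $\Pi_j$ and
the learning sum come from \citet{BD}. The new ingredient is the second inequality in
\eqref{eq:local}, which replaces their Riemann comparison lemma and their lemma on the damped bias
sum.

\section{Comparison with Prior Proofs}
\label{app:compare}

\subsection{Closest Comparison: Brosse--Dalalyan}

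Identity \eqref{eq:idea} is not new. \citet[Appendices~C.1--C.3]{BD} arrive at it in the last stage
of their proof, after Tweedie's formula, four lemmas and a proposition. The reduction to
$\E\|Z\|^6$ is also theirs. Our contribution is to obtain the identity in one line from the
definition of $v$, so that none of these preliminary results is needed.

\begin{center}
\small
\begin{tabular}{@{}p{0.20\linewidth}p{0.42\linewidth}p{0.30\linewidth}@{}}
\toprule
 & \citet{BD} & This paper\\
\midrule
Time derivative & Heat equation for $p_\sigma$, then an evolution equation for the score
 & $\dot z=v-z$\\
Spatial derivatives & Posterior formulas for $\nabla\log p_\sigma$, $\nabla^2\log p_\sigma$ and
 $\nabla\Delta\log p_\sigma$ & Not computed\\
Identity \eqref{eq:idea} & Substitute the three formulas and merge two terms & One quotient rule\\
Moment estimate & H\"older and $\mathbb L_6$ contraction & Cauchy--Schwarz and Jensen\\
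Constant at $\rho=1$ & $4\sqrt d\,(d+3)$ & $\sqrt d\,(d+3)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{The Sharp Order: Gao--Jiao}

Our comparison with \citet{GJ} rests on the proof outline in their Section~1. They use the chain rule
and the Jacobian of $v$ to isolate the term $\Sigma v$, where $\Sigma=\Ep[uu^\top]$. They control it
through a separate covariance estimate, $\sup_q\E\|\Sigma\|_F^2\asymp d^{3/2}$ (their
Proposition~5.1), and they bound the remainder by centering $\|Z\|^2$ at $d$. Theorem~\ref{thm:main}
needs neither the Jacobian nor the covariance estimate. The two terms of \eqref{eq:split} correspond
to their decomposition, and Proposition~\ref{prop:dim} uses the same centering. In place of the
Frobenius norm, it needs only the scalar $r^2=v^\top\Sigma v$, whose mean is given exactly by
\eqref{eq:stein}.

\subsection{Differentiating Posterior Averages}

It is classical that differentiating a posterior average produces a covariance; see \citet{DPS} for
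the Gaussian channel. Bounding that covariance by Cauchy--Schwarz is the step behind the
Cram\'er--Rao inequality. Posterior averages have also been differentiated along the probability flow
before. \citet{GJ} do so for an exponential moment, to obtain a maximal inequality. \citet{GCS}
express time derivatives of the velocity through independent posterior draws of the data, and bound
them in terms of the radius of the support. Working with the noise $z$ instead of the data point $y$
is what reduces the first derivative to the single term \eqref{eq:vdot}.

\end{document}
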